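# One spin can need the full mixing time of the random scan Gibbs sampler under Dobrushin's column condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the Dobrushin matrix of a measure on $\{0,1\}^N$ has column sums at most $r<1$, the random scan Gibbs sampler mixes within $(1+o(1))N\log N/(1-r)$ steps. We show that this bound is sharp, constant included, even for the law of a single spin. For all $r,\delta\in(0,1)$ we construct such measures, with multi-spin interactions whose degree and strength depend only on $r$ and $\delta$, in which one spin stays far from equilibrium for $(1-\delta)N\log N/(1-r)$ steps from a suitable start. A suitable systematic scan needs only $O(N)$ steps for every spin of the same measures. In infinite volume the construction gives a non-ergodic sampler with arbitrarily small column sums.

## 1 Introduction

Consider a strictly positive probability measure $\mu$ on $\{0,1\}^N$, and write $p_i(x)$ for the conditional probability that spin $i$ equals $1$ given the other spins of $x$. One step of the random scan Gibbs sampler $(X_m)_{m\ge0}$ picks $i$ uniformly and sets that spin to $1$ with probability $p_i(X_m)$, and to $0$ otherwise.

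Wang [14] proves two convergence theorems for this chain. The first bounds the *row* sums of the Dobrushin matrix by $r<1$, and implies that each spin is nearly in equilibrium after $O(N)$ steps. The second bounds the *column* sums, as in path coupling [2], and for a single spin it gives only $N\log N/(1-r)$ steps. We ask how far the second conclusion can be improved towards the first.

There are reasons to expect an improvement.

- On graphs of subexponential growth, the column condition gives local estimates that do not depend on the volume; see Weitz [16] and Rebeschini and van Handel [13, Corollary 2.8].
- In equilibrium, Bayes' formula makes the influence *on* a site comparable to the influence *of* that site. With bounded interactions this gives strong spatial mixing on every graph (Proposition 2.4).
- For the high temperature Curie–Weiss model [8] and the Ising cycle [10], the whole configuration mixes in total variation in half the time $N\log N/(1-r)$.

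The lower bound of order $N\log N$ of Hayes and Sinclair [5] does not decide the question. It concerns the whole configuration, and it holds even for independent spins.

We prove that no improvement is possible, even for bounded degree and bounded interactions. The difficulty is that the $p_i$ must be the conditional laws of one measure, so a site cannot simply listen to its neighbours without acting back on them. Our main tool is a cell of three spins with an output that can be read with almost no back-action. It is driven by its inputs in the manner of a stochastic pump (compare [12]).

The closest earlier construction that we know is that of Lammers and Toninelli [7]. On a tree with a preferred direction, they found the first stochastic Ising model with a non-reversible stationary measure. Their model is at low temperature and has non-uniform couplings. We also use an oriented tree, but our model satisfies the column condition with any prescribed $r>0$.

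Section 2 states the results, and Section 3 contains the construction and the proofs.

## 2 Main results

We give $\{0,1\}$ the discrete metric. The Dobrushin matrix $C=(c_{ij})$ of [3, 14] is then

$$c_{ij}=\max\{|p_i(x)-p_i(y)|:\ x,y\text{ differ only at }j\},$$

and the two conditions of [14] are

$$\text{(H1)}\quad r_\infty:=\max_i\sum_j c_{ij}<1,\qquad\qquad \text{(H2)}\quad r_1:=\max_j\sum_i c_{ij}<1.$$

The *dependence graph* joins $i$ and $j$ when $c_{ij}+c_{ji}>0$. For $\beta\in(0,1/2]$, let $\mathcal G_N(r,\Delta,\beta)$ be the class of measures on $\{0,1\}^N$ with $r_1\le r$, with dependence graph of degree at most $\Delta$, and with $\beta\le p_i\le1-\beta$ for all $i$. Put

$$\mathcal E_m(\mu)=\max_{x,i}\big|\mathbb P_x(X_m^i=1)-\mu(y^i=1)\big|,\qquad T(\mu)=\min\{m:\mathcal E_m(\mu)\le 1/4\}.$$

Theorems 2.1 and 2.2 of [14] give, under (H1) and (H2) respectively,

$$\mathcal E_m(\mu)\le\Big(1-\frac{1-r_\infty}{N}\Big)^m,\qquad \mathcal E_m(\mu)\le N\Big(1-\frac{1-r_1}{N}\Big)^m. \tag{2.1}$$

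The second bound also holds for the Wasserstein distance between the law of $X_m$ and $\mu$ in the Hamming metric, and therefore for their total variation distance.

**Theorem 2.1. (A slow spin)** *Let $r,\delta\in(0,1)$. There are $\Delta$ and $\beta$ such that, for every sufficiently large $N$, some $\mu\in\mathcal G_N(r,\Delta,\beta)$ has the following properties.*

*(a) There are a site $i$ and an initial state $x$ such that $\mu(y^i=1)\le\delta$, while*

$$\mathbb P_x(X^i_m=1)\ge1-\delta\qquad\text{for all }\ 0\le m\le(1-\delta)\frac{N\log N}{1-r}.$$

*(b) There is an ordering of the sites for which the kernel $Q$ of one systematic sweep satisfies*

$$\max_{x,j}\big|Q^k(x,\{y^j=1\})-\mu(y^j=1)\big|\le\Delta r^{k-1},\qquad k\ge1.$$

Part (a) determines exactly which estimates of the form (2.1) hold under (H2).

**Corollary 2.2. (Optimality)** *Let $r\in(0,1)$.*

*(a) We have*

$$\sup_{\Delta,\beta}\ \liminf_{N\to\infty}\ \sup_{\mu\in\mathcal G_N(r,\Delta,\beta)}\frac{T(\mu)}{N\log N}=\frac1{1-r}.$$

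*The same is true with the total variation mixing time in place of $T(\mu)$.*

*(b) Let $\alpha\ge0$ and $\kappa>0$. The following are equivalent:*

- *for all $\Delta,\beta$ there is $K<\infty$ such that $\mathcal E_m(\mu)\le KN^\alpha e^{-\kappa m/N}$ for all $N$, $m$ and $\mu\in\mathcal G_N(r,\Delta,\beta)$;*
- *$\kappa\le(1-r)\min(1,\alpha)$.*

Next we allow countably many sites. By a *local potential* we mean a family of real interaction terms, each involving finitely many spins, such that each spin occurs in finitely many terms. It defines $p_i$, $C$, $r_1$ and the dependence graph as before, with suprema in place of maxima. It also defines the Gibbs measure $\mu_\Lambda^x$ in each finite set $\Lambda$ with boundary condition $x$. In this setting the random scan sampler updates every site at rate $1$.

**Theorem 2.3. (Infinite volume)** *There is an absolute constant $K$ such that for every $r\in(0,1)$ some bounded local potential on binary spins has the following properties.*

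*(a) It satisfies $r_1\le r$, its dependence graph has degree at most $Kr^{-2}$, and it is invariant under a group with three orbits on the sites.*

*(b) It has exactly one Gibbs measure, but its random scan sampler has a second stationary measure.*

The last statement shows that the effect cannot be seen in equilibrium, and that it cannot occur in monotone systems.

**Proposition 2.4.** *(a) Suppose that a local potential has $r_1\le r<1$ and $\beta\le p_j\le 1-\beta$ for all $j$. Let $\Lambda$ be finite and $i\in\Lambda$. If $x,y$ agree at all sites outside $\Lambda$ at graph distance less than $k$ from $i$, then*

$$|\mu_\Lambda^x(\omega^i=1)-\mu_\Lambda^y(\omega^i=1)|\le\frac{r^k}{2\beta(1-r)}.$$

*(b) If $\mu\in\mathcal G_N(r,\Delta,\beta)$ with $r<1$ and every $p_j$ is nondecreasing, then $T(\mu)\le K(r,\Delta,\beta)\,N$.*

**Remark 2.5.** Under (H1), both the random scan [14] and the systematic scan [15] produce accurate marginals in $O(N)$ updates. Theorem 2.1 shows that under (H2) the two can differ by a factor of order $\log N$. Part (b) concerns a particular ordering.

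**Remark 2.6.** The degree must depend on $r$, because $r_\infty\le\Delta r_1$ and so (H1) holds when $\Delta<1/r$. We do not know the least degree, between $1/r$ and $Kr^{-2}$, for which Theorem 2.3 holds. Our examples use multi-spin interactions, and we make no claim about pair interactions.

## 3 Proofs of the main results

We begin with the construction. Fix $r\in(0,1)$ and $0<\gamma\le r/6$, and put

$$\rho=r-5\gamma\ \ (\ge\gamma),\qquad\lambda=\frac{\rho}{1-\rho},$$

$$q_0=e^{-18}(1-\rho)^2,\qquad q_1=e^{-18}(1-\rho)^3(\gamma/2)^2,\qquad L=\lceil48/q_0\rceil .$$

Given further parameters $\ell\ge1$, $M\ge4L$ and $\tau\ge6$, put

$$\eta=2^{-9}q_1e^{-(1-\rho)\tau},\qquad D=\lceil M/\eta\rceil. \tag{3.1}$$

Finally choose $\varepsilon>0$ so small that

$$12\tau\varepsilon\le e^{-\tau},\qquad18D\varepsilon\le2^{-8},\qquad3(2D+1)(D+2)\varepsilon\le\gamma r,\qquad(2+\lambda)D\varepsilon\le1/M. \tag{3.2}$$

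Take the rooted $D$-ary tree of height $h\ge1$. None of the parameters above will depend on $h$. The root $o$ carries one spin $z$. Every other vertex $v$ is a *cell* and carries three spins $a_v,b_v,b_v'$. We also allow $h=\infty$. By this we mean the tree in which every vertex is a cell with one parent and $D$ children.

Define

$$s_v=\max(b_v,b'_v),\qquad\psi_v=(1-a_v)s_v,\qquad n_v=\sum_{w\text{ child of }v}\psi_w.$$

We call $v$ *active* if $\psi_v=1$. Let $\theta(n)=\operatorname{dist}(n,8\mathbb Z)\in\{0,\dots,4\}$, and set

$$F_v=\gamma^{a_v+s_v}\,\lambda^{b_vb_v'}\,\varepsilon^{\,\theta(n_v)a_v(1-s_v)+2s_v(1+a_v)},\qquad F_o=\exp\big(\gamma z(\min(n_o,2\ell)-\ell)\big).$$

The potential consists of the terms $-\log F_v$, including $-\log F_o$ when $h<\infty$. In that case $\mu$ is proportional to the product of all these factors.

The spins of a cell $v$ occur only in $F_v$ and, through $\psi_v$, in the factor of its parent. A change of $\psi_v$ multiplies the latter by a number in $[\varepsilon,1/\varepsilon]$, because $\theta$ is $1$-Lipschitz and $e^\gamma\le1/\varepsilon$. This gives the following odds $p_i/(1-p_i)$. Those of $b_v'$ are obtained by exchanging $b_v$ and $b'_v$.

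| Spin | Other spins of the cell | Odds | Type |
|---|---|---|---|
| $a_v$ | $s_v=0$ | $\gamma\varepsilon^{\theta(n_v)}$ | free |
| $a_v$ | $s_v=1$ | in $[\gamma\varepsilon^3,\gamma\varepsilon]$ | locked |
| $b_v$ | $b'_v=1$ | $\lambda$ | free |
| $b_v$ | $b_v'=0,\ a_v=1$ | $\gamma\varepsilon^{4-\theta(n_v)}$ | free |
| $b_v$ | $b_v'=0,\ a_v=0$ | in $[\gamma\varepsilon^3,\gamma\varepsilon]$ | locked |

Thus $p_i=\rho$ in the third row, and $p_i\le\gamma\le\rho$ in all other rows.

The updates that can change $\psi_v$ are exactly the locked ones. They return $0$ with probability at least $1-\varepsilon$, whatever the parent does. Nevertheless, the children can activate $v$ along the path

$$(a_v,s_v):\quad(0,0)\xrightarrow{\ \theta=0\ }(1,0)\xrightarrow{\ \theta=4\ }(1,1)\longrightarrow(0,1).$$

**Lemma 3.1.** *The model has $r_1\le r$ and degree at most $\Delta:=6D+2$. It satisfies $\beta\le p_i\le1-\beta$ for some $\beta>0$ independent of $h$. Every Gibbs measure $\mu$ satisfies, for every cell $v$,*

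$$\mu(\psi_v=1)\le\frac1{MD}. \tag{3.3}$$

*Proof.* Let $j$ be a spin of the cell $v$. It can influence only $v$, its parent, its children and its siblings. This gives the degree bound, since $z$ has at most $3D$ neighbours. The table bounds the contributions to $\sum_ic_{ij}$ as follows.

- The other two spins of $v$ contribute at most $\rho+\gamma$.
- The parent contributes at most $3\gamma$ if it is a cell, and at most $\gamma/4$ if it is the root.
- The children and siblings have fewer than $6D$ spins. Only their locked updates depend on $j$, so each contributes at most $\varepsilon$.

By (3.2), the total is at most $\rho+4\gamma+6D\varepsilon\le r$. The column of $z$ has sum at most $3D\varepsilon\le r$. The existence of $\beta$ follows from the table and from the fact that the odds of $z$ lie in $[e^{-\gamma\ell},e^{\gamma\ell}]$.

Condition on all spins outside $v$. The three active states of $v$ have total weight at most $\gamma\varepsilon^2(2+\lambda)/\varepsilon$ times that of $(0,0,0)$. Together with (3.2) this proves (3.3). ∎

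We first study the sampler $(Z_t)_{t\ge0}$ in continuous time. Each spin has an independent Poisson clock of rate $1$, and each ring has an independent uniform mark $U\in[0,1]$. At a ring, spin $i$ becomes $\mathbf 1\{U\le p_i(Z_{t-})\}$. The word "clocks" will include the marks. For $h=\infty$ this is the usual graphical construction: since the degree is bounded, each $Z^i_t$ is almost surely determined by finitely many rings.

Call a ring *bad* if $U\le\varepsilon$. Two facts will be used repeatedly for the spins of a cell. A locked update returns $0$ unless the ring is bad, and any update with $U>\rho$ returns $0$.

Let $\mathbb T_v$ consist of the cell $v$ and its descendants. Let $Y^v$ be the process on $\mathbb T_v$ with the same initial state, clocks and rules as $Z$, except that locked updates of $v$ itself always return $0$. By the table, these rules involve no spin outside $\mathbb T_v$. So, for a fixed initial state, $Y^v$ is a function of the clocks of $\mathbb T_v$. Induction over the relevant rings shows that

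$$Z=Y^v\ \text{ on }\mathbb T_v\times[0,t]\quad\text{if }v\text{ has no bad ring in }[0,t]. \tag{3.4}$$

**Lemma 3.2.** *Fix the initial state $x$ and a cell $v$.*

*(a) Suppose that $v$ is active in $x$ and $0\le u\le\tau$. There is an event of probability at least $\frac14e^{-(1-\rho)\tau}$ on which $v$ is active at time $u$. It is determined by the initial state of $v$ and the clocks of $v$ in $[0,u]$.*

*(b) Suppose that $n_v(x)\ge L$. There is an event of probability at least $\eta$, determined by the clocks of $\mathbb T_v$ in $[0,\tau]$, on which $v$ is active at time $\tau$.*

*Proof.* (a) Start a pair $(B,B')$ from $(b_v,b_v')$. At a ring of $b_v$, replace $B$ by $B'\mathbf 1\{U\le\rho\}$. At a ring of $b_v'$, replace $B'$ by $B\,\mathbf 1\{U\le\rho\}$. Then

$$\frac{d}{dt}\mathbb E(B_t+B'_t)=-(1-\rho)\,\mathbb E(B_t+B'_t).$$

Hence, with probability at least $\frac12e^{-(1-\rho)\tau}$, the pair has not been absorbed at $(0,0)$ by time $u$. If $v$ has no bad ring, its state is $(0,B_t,B_t')$ until absorption. A bad ring occurs in $[0,u]$ with probability at most $3\tau\varepsilon\le\frac14e^{-\tau}$. This proves (a).

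(b) Let $A$ be the event that $v$ has exactly the following five rings in $[0,6]$:

1. a ring of $b_v$ in $(0,1)$ with $U>\rho$;
2. a ring of $b_v'$ in $(1,2)$ with $U>\rho$;
3. a ring of $a_v$ at a time $t_1\in(2,3)$ with $U\le\gamma/2$;
4. a ring of $b_v$ at a time $t_2\in(4,5)$ with $U\le\gamma/2$;
5. a ring of $a_v$ in $(5,6)$ with $U>\rho$.

Then $\mathbb P(A)=q_1$. Condition on clocks of $v$ that belong to $A$. For each child $w$ of $v$ put

$$\xi_w=\big(\psi_w(Y^w_{t_1}),\ \psi_w(Y^w_{t_2})\big)\in(\mathbb Z/8\mathbb Z)^2 .$$

These vectors are independent, because the subtrees $\mathbb T_w$ are disjoint and do not contain $v$.

Suppose that $w$ is active in $x$. If $w$ has no ring in $[0,6]$, then $\xi_w=(1,1)$. Suppose instead that its only rings in $[0,6]$ are one of $b_w$ and one of $b'_w$, both with $U>\rho$. Then $\xi_w=(0,0)$ if both occur in $(0,1)$, and $\xi_w=(1,0)$ if both occur in $(3,4)$. So each of these three values has probability at least $q_0$.

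A nontrivial character $\chi$ of $(\mathbb Z/8\mathbb Z)^2$ is not constant on these three values. Two distinct eighth roots of unity have a sum of modulus at most $2\cos(\pi/8)$. Therefore

$$|\mathbb E\chi(\xi_w)|\le1-2q_0+2q_0\cos(\pi/8)\le1-q_0/8 .$$

At least $L$ children are active in $x$, so Fourier inversion gives

$$\mathbb P\Big(\sum_w\xi_w=(0,4)\Big)\ge\frac1{64}-e^{-q_0L/8}\ge\frac1{64}-e^{-6}\ge\frac3{256}.$$

Let $A'$ be the event that this sum equals $(0,4)$ and no child has a bad ring in $[0,6]$. Since $18D\varepsilon\le2^{-8}$, we obtain $\mathbb P(A\cap A')\ge2^{-7}q_1$.

On $A\cap A'$, (3.4) shows that $\theta(n_v)=0$ at time $t_1$ and $\theta(n_v)=4$ at time $t_2$. The first two rings give $s_v=0$. The third and fourth have odds $\gamma$, and $\gamma/2\le\gamma/(1+\gamma)$, so they set $a_v=1$ and then $b_v=1$. The fifth sets $a_v=0$. Thus $v$ is in the active state $(0,1,0)$ at time $6$.

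Now intersect $A\cap A'$ with the event from (a) for this state and the clocks of $v$ in $[6,\tau]$. The two events are independent, so their intersection has probability at least $\eta$. ∎

A binomial variable with parameters $D$ and $\eta/2$ has mean at least $M/2$ and variance at most its mean. By Chebyshev's inequality,

$$\mathbb P\big(\mathrm{Bin}(D,\eta/2)<M/4\big)\le8/M\le1/2. \tag{3.5}$$

The next proof uses the familiar recursion for $L$-ary subtrees of a branching process [11].

**Lemma 3.3.** *Start with all cells active. Let $o$ be the root if $h<\infty$, and any vertex if $h=\infty$. For each finite $t\le h\tau$, the set of children of $o$ that are active at time $t$ stochastically dominates a product set of density $\eta/2$.*

*Proof.* Write $t=u+(k-1)\tau$ with $0\le u\le\tau$ and an integer $1\le k\le h$. For $1\le j\le k$, let $S_j$ be the set of descendants of $o$ in generation $j$ that are active at time $t-(j-1)\tau$. We show by downward induction that $S_j$ dominates a product set of density $\eta/2$. For $j=k$ this follows from Lemma 3.2(a).

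Let $j\ge2$. For a set $S$ in generation $j$, let $\Phi(S)$ be the set of cells with at least $L$ children in $S$. Condition on $Z_{t-(j-1)\tau}$. The events of Lemma 3.2(b) for the cells of $\Phi(S_j)$ are independent, since they involve disjoint subtrees. So $S_{j-1}$ dominates the set obtained by keeping each point of $\Phi(S_j)$ independently with probability $\eta$.

The map $\Phi$ is increasing. By (3.5) and $M/4\ge L$, it sends a product set of density $\eta/2$ to a product set of density at least $1/2$. This completes the induction. ∎

*Proof of Theorem 2.1.* Choose $\gamma\le r/6$ so small that $(1-\delta)(1-\rho)<1-r$. Choose $\ell$ with $e^{-\gamma\ell}\le\delta/4$, and put $M=\max(4L,8\ell,32/\delta)$. By (3.1), $\log D=(1-\rho)\tau+O(1)$ as $\tau\to\infty$. We can therefore fix $\tau\ge6$ with

$$\frac{\tau}{\log D}>\frac{1-\delta}{1-r}. \tag{3.6}$$

For large $N$ take $h=\lfloor\log(N/6)/\log D\rfloor$. The tree carries at most $6D^h\le N$ spins. Add independent fair spins to reach $N$. By Lemma 3.1, the resulting measure $\mu$ belongs to $\mathcal G_N(r,\Delta,\beta)$, with $\Delta$ and $\beta$ independent of $N$.

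(a) The slow spin is $z$. When $n_o=0$ its odds are $e^{-\gamma\ell}$, so (3.3) gives

$$\mu(z=1)\le e^{-\gamma\ell}+\mu(n_o\ge1)\le\delta/4+1/M\le\delta .$$

Start with $z=1$ and all cells active, and put $g(t)=\mathbb P(z(Z_t)=0)$. For $t\le h\tau$, Lemma 3.3 and (3.5) give $\mathbb P(n_o(Z_t)<2\ell)\le\delta/4$. When $n_o\ge2\ell$ we have $1-p_z\le e^{-\gamma\ell}\le\delta/4$. Consequently

$$g'(t)=-g(t)+\mathbb E[1-p_z(Z_t)]\le-g(t)+\delta/2 .$$

Since $g(0)=0$, it follows that $g\le\delta/2$ on $[0,h\tau]$.

Let $m\le(1-\delta)N\log N/(1-r)$. By (3.6), $m/N\le h\tau$ for large $N$. The state $Z_{m/N}$ has the law of $X_J$, where $J$ is an independent Poisson variable of mean $m$. One step of $X$ changes the probability of $\{z=0\}$ by at most $1/N$. Hence, for large $N$,

$$\mathbb P(z(X_m)=0)\le g(m/N)+\frac{\mathbb E|J-m|}{N}\le\frac\delta2+\frac{\sqrt m}{N}\le\delta .$$

(b) Take any ordering in which the spins of each cell are consecutive, in the order $a_v,b_v,b'_v$. Run two copies of the systematic scan with common marks, one from $x$ and one from $\mu$. The added spins agree after one sweep. Call $(b_v,b_v',\psi_v)$ the *core* of $v$.

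Suppose that $v$ is updated with marks $U_1,U_2,U_3$, none of them bad. We claim that its new core is

$$\big(\hat b,\ \hat b\,\mathbf 1\{U_3\le\rho\},\ \hat b\big),\qquad\text{where }\hat b=(\text{old }b'_v)\,\mathbf 1\{U_2\le\rho\}. \tag{3.7}$$

If the new $a_v$ is $0$, this follows from the third and fifth rows of the table. If it is $1$, then $s_v=0$ and $\theta(n_v)=0$, because $U_1$ is not bad. The value $n_v$ does not change during the three updates. So $b_v$ and $b'_v$ both have odds $\gamma\varepsilon^4$ and remain $0$, as (3.7) asserts.

Thus, without bad marks, the whole new state of $v$ is determined by the marks and the old cores of $v$ and its children. With a bad mark, it is determined by the marks and the old states of at most $2D+1$ vertices. A bad mark has probability at most $3\varepsilon$, independently of the past.

Put $R=(D+2)/r$. Call a vertex *$u$-close* if its cores in the two copies differ with probability at most $u$ and its states differ with probability at most $Ru$. For the root only the second condition applies. Initially all vertices are $1$-close.

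Suppose that all vertices are $u$-close and a cell $v$ is updated. By (3.7) and (3.2), its new cores differ with probability at most

$$\rho u+3\varepsilon(2D+1)Ru\le(\rho+\gamma)u\le ru .$$

Its new states differ with probability at most $(D+1)u+\gamma u\le Rru$. After an update of the root, its states differ with probability at most $Du\le Rru$.

So the updated vertex becomes $ru$-close, and all vertices remain $u$-close. After $k$ sweeps every vertex is $r^k$-close, and $Rr^k\le\Delta r^{k-1}$. ∎

*Proof of Corollary 2.2.* (a) The time $T(\mu)$ is at most the total variation mixing time. By [14, Theorem 2.2], the latter is at most $\lceil N\log(4N)/(1-r)\rceil$. The matching lower bound follows from Theorem 2.1(a) as $\delta\to0$.

(b) Suppose that $\kappa\le(1-r)\min(1,\alpha)$. By (2.1) and $\mathcal E_m\le1$,

$$\mathcal E_m\le\big(Ne^{-(1-r)m/N}\big)^{\min(1,\alpha)}\le N^\alpha e^{-\kappa m/N}.$$

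Conversely, assume the stated estimate. Apply it to the measures of Theorem 2.1 with $\delta<1/2$, at $m=\lfloor(1-\delta)N\log N/(1-r)\rfloor$, where $\mathcal E_m\ge1-2\delta$. Letting $N\to\infty$ and then $\delta\to0$ gives $\kappa\le(1-r)\alpha$.

Next take two fair spins that agree with probability $(1+r)/2$, together with $N-2$ independent fair spins. This measure belongs to $\mathcal G_N(r,1,(1-r)/2)$. Starting from all ones, $\mathbb E(2X_m^1-1)=(1-(1-r)/N)^m$. Letting $m\to\infty$ and then $N\to\infty$ gives $\kappa\le1-r$. ∎

*Proof of Proposition 2.4.* (a) We combine Dobrushin's comparison argument [3] with the symmetry of covariances, which is also used in [1].

First let $x,y$ differ only at a site $j\notin\Lambda$, and put $\nu=\mu^x_{\Lambda\cup\{j\}}$. Write

$$I_{j\to i}=\nu(\omega^i=1\mid\omega^j=1)-\nu(\omega^i=1\mid\omega^j=0),$$

and define $I_{i\to j}$ likewise. The quantity to be bounded is $|I_{j\to i}|$. We have

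$$\operatorname{Var}_\nu(\omega^j)\,I_{j\to i}=\operatorname{Cov}_\nu(\omega^i,\omega^j)=\operatorname{Var}_\nu(\omega^i)\,I_{i\to j}.$$

Both variances lie in $[\beta/2,1/4]$, so $|I_{j\to i}|\le|I_{i\to j}|/(2\beta)$.

Run the random scan samplers of $\nu(\cdot\mid\omega^i=1)$ and $\nu(\cdot\mid\omega^i=0)$ with common sites and marks. A stationary law of the pair is a coupling of these two measures. Its vector $u$ of disagreement probabilities has finite support and satisfies $u\le\mathbf 1_{\{i\}}+Cu$. Since $\|C^nu\|_1\le r^n\|u\|_1$, iteration gives

$$|I_{i\to j}|\le u_j\le\sum_{n\ge0}(C^n)_{ji}.$$

For general $x,y$, change the finitely many relevant boundary spins one at a time. They lie at distance at least $k$ from $i$, so only the terms with $n\ge k$ contribute. The result follows from $\sum_j(C^n)_{ji}\le r^n$.

(b) We use the usual sandwich argument for monotone systems (see [4]). Let $\Lambda$ be the set of sites at distance less than $k$ from $i$, so that $|\Lambda|\le(\Delta+1)^k$. Consider two chains that ignore updates outside $\Lambda$, started from all zeros and all ones. With common sites and marks, every copy of $X$ lies between them.

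By the coupling of [14, Lemma 3.2], each of these two chains has its marginal at $i$ within $|\Lambda|e^{-(1-r)m/N}$ of its stationary value. With (a), this gives

$$\mathcal E_m(\mu)\le\frac{r^k}{2\beta(1-r)}+2(\Delta+1)^ke^{-(1-r)m/N}.$$

Choose first $k$ and then $m/N$ so that each term is at most $1/8$. ∎

*Proof of Theorem 2.3.* Take $h=\infty$, $\gamma=\rho=r/6$, $\tau=6$ and $M=4L$.

(a) Since $\rho\le1/6$, the number $L$ is bounded by an absolute constant, and (3.1) gives $D=O(r^{-2})$. Lemma 3.1 now gives the bounds on $r_1$ and on the degree. The automorphisms of the tree that preserve the parent relation preserve the potential and act transitively on the cells.

(b) A Gibbs measure $\mu$ exists by compactness. Apply Proposition 2.4(a) successively to the sites of a finite set, conditioning on the previous ones. This shows that the law of that set becomes independent of the boundary condition as the volume grows. Hence $\mu$ is unique.

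Start $Z$ with all cells active. The process is Feller on a compact space, so the time averages of its laws have a stationary limit point $\nu$ [9, Proposition I.1.8]. By Lemma 3.3, (3.1) and (3.3), every cell $v$ satisfies

$$\nu(\psi_v=1)\ge\frac\eta2>\frac{\eta}{M^2}\ge\frac1{MD}\ge\mu(\psi_v=1).$$

Therefore $\nu\ne\mu$. ∎

In particular $\nu$ is not a Gibbs measure, in contrast with the theorem of Holley and Stroock [6] on $\mathbb Z$ and $\mathbb Z^2$.
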